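# On optimal randomized algorithms for finding equilibria in sparse matrix games

Claude

*Autonomous unpublished manuscript*

We consider the search for an $\varepsilon$-equilibrium of the zero-sum game
$$\min_{x\in S_n}\max_{y\in S_m}\langle y,Ax\rangle ,$$
where $S_n$ is the unit simplex and $m,n$ are too large to multiply by $A$ at every iteration. Let $|a_{ij}|\le1$, and let every row and column have at most $s$ nonzero entries, stored in arrays. The sparse version of the Grigoriadis–Khachiyan algorithm needs $\tilde O(m+n+s/\varepsilon^2)$ operations. In the known methods with rate $1/\varepsilon$, that rate is multiplied by a power of the dimension.

We give a randomized algorithm that needs
$$\tilde O\big(m+n+\min\{s^{3/2}/\varepsilon,\ s/\varepsilon^2\}\big)$$
operations on real numbers. For $s$ and $1/\varepsilon$ above absolute constants, we prove that the last term is optimal, up to logarithms, among bounds that do not depend on the dimension.

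The same algorithm handles matrices that are only approximately sparse. Suppose that all rows and columns have $\ell_p$-norm at most $1$, where $0<p\le2$, and that entries can be sampled with probabilities $|a_{ij}|^p$. Then the optimal dimension-free exponent of $1/\varepsilon$ is exactly $\max\{1,\,4p/(p+2)\}$. We also obtain the rate $1/\varepsilon$ for sparse linear programs, given bounds on the $\ell_1$-norms of their primal and dual solutions.

## 1. Introduction

It is well known that many problems of very large dimension, linear programs among them, reduce to matrix games. A pair $(x,y)\in S_n\times S_m$ is called an *$\varepsilon$-equilibrium* if
$$\max_i(Ax)_i-\min_j(A^Ty)_j\le\varepsilon .$$
Grigoriadis and Khachiyan [2] showed that a randomized method can find such a pair without reading the whole matrix.

Gasnikov and Dmitriev [1] applied this method to the PageRank problem. They observed that if each row and column has at most $s$ nonzero entries, then an iteration costs only $O(s\ln n)$ operations. After initialization, the dimension thus enters the complexity only through logarithms. The price is the factor $\varepsilon^{-2}$. The authors of [1] expected that this factor could not be improved without a substantially worse dependence on $n$. They also raised the general question of how a randomized method should be organized to gain the most from sparsity.

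We answer this question for matrix games. The factor $\varepsilon^{-2}$ can be replaced by $\sqrt s\,\varepsilon^{-1}$ at the cost of logarithms only, and no further improvement is possible uniformly in the dimension.

**Remark 1.** The dependence on $\varepsilon$ matters especially in the sparse case. If $m=n$ and $|a_{ij}|\le1$, the uniform strategies already form a $2s/n$-equilibrium, so the problem begins at $\varepsilon\sim s/n$. Take $s=O(1)$ and $\varepsilon=\delta/n$. Up to logarithms, the method of [1] then costs $n^2/\delta^2$, and the best first-order bound known to us [6] is $n^{3/2}/\delta$. Our bound is $n/\delta$.

**Remark 2.** We count operations on exact real numbers. Arithmetic, comparisons, $\exp$, $\ln$ and drawing a uniform random number have unit cost. The notation $\tilde O$ hides powers of the logarithms of $m$, $n$, $1/\varepsilon$, $1/\sigma$ and of its own argument, where $\sigma$ is the probability of error. We have not optimized these powers, and we do not study rounding errors.

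The paper is organized as follows. Section 2 compares the new bounds with the known ones. Section 3 collects auxiliary facts and contains nothing new. Section 4 describes the basic algorithm, which solves a skew-symmetric system of inequalities, and applies it to linear programming. Section 5 applies it to games and states the matching lower bounds. The theorems are proved in the Appendix.

## 2. Survey and discussion of previously known and new bounds

A *line* of $A$ is a row or a column. We write $\mathrm{nnz}$ for the number of nonzero entries and $L$ for the largest Euclidean norm of a line. In the table $|a_{ij}|\le1$. Logarithmic factors and the additive term $m+n$ are omitted.

| Method | Condition | Complexity |
|---|---|---|
| Nemirovski [3], Nesterov [4] | none | $\mathrm{nnz}/\varepsilon$ |
| Grigoriadis–Khachiyan [2] | none | $(m+n)/\varepsilon^2$ |
| Gasnikov–Dmitriev [1] | S | $D/\varepsilon^2$ |
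| Carmon–Jin–Sidford–Tian [5] | none | $\mathrm{nnz}+\sqrt{\mathrm{nnz}\,(m+n)}/\varepsilon$ |
| Carmon–Jin–Sidford–Tian [6] | none | $\mathrm{nnz}+\min\{\sqrt{\mathrm{nnz}}\,L/\varepsilon,\ L^2/\varepsilon^2\}$ |
| Carmon–Jin–Sidford–Tian [6] | $\ell_p$ | $\varepsilon^{-2}$ |
| This paper | S | $D\min\{\sqrt d/\varepsilon,\ 1/\varepsilon^2\}$ |
| This paper | $\ell_p$ | $\varepsilon^{-\max\{1,\,4p/(p+2)\}}$ |
| This paper | none | $\mathrm{nnz}+\min\{\rho L/\varepsilon,\ L^2/\varepsilon^2\}$ |

The abbreviations have the following meaning.

- *S-condition.* We have $|a_{ij}|\le1$. Each row has at most $d_r$ nonzero entries and each column at most $d_c$, and these two numbers are given. The nonzero entries of each line are stored, with their indices, in an array. We put $D=\max\{d_r,d_c\}$ and $d=\min\{d_r,d_c\}$.
- *$\ell_p$-condition* ($0<p\le2$). The sum of $|a_{ij}|^p$ along each line is at most $1$. For a given line, one operation returns the entry $a_{ij}$ and its indices with probability $|a_{ij}|^p$, and returns nothing with the remaining probability. For an explicitly stored matrix, such access can be prepared in linear time.
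- *The parameter $\rho$.* For a given line, count the nonzero entries in all lines that cross it at a nonzero entry. Then $\rho^2$ is the largest of these counts. In particular, $\rho^2\le\mathrm{nnz}$.

Thus the last line of the table is never worse than the bounds of [6]. It replaces the size of the whole matrix by the size of the neighborhood of one line. For an $n\times n$ matrix with $s$ nonzero entries in each line, the coefficient of $1/\varepsilon$ drops by the factor $\sqrt{n/s}$.

The two other new bounds are matched by the lower bounds of Theorem 3. This optimality concerns bounds that hold in every dimension. In a fixed dimension and at very high accuracy, interior point methods are faster (see, for example, [8]). If only products with $A$ and $A^T$ are counted, then $\tilde O(\varepsilon^{-2/3})$ products suffice [7], but each of them passes over the whole matrix.

Our method uses several known ideas.

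- Storing an old value of each summand and sampling only its change comes from SAGA [9] and its saddle-point version [10].
- Paying for the remaining variance by pulling the iterate toward a stored point appears in [5], [6], [11].
- Sampling single entries with probabilities that depend on the iterate, and measuring variance in a local norm, appears in [6]; see also [12]. Our balance between frequency and step length is modeled on the stochastic primal–dual method [13].
- Poisson clocks were used to analyze accelerated methods in [14].
- The upward bias of our estimates is related to the devices of [15], [16].
- In the lower bound we hide one important row among many, as is done for other geometries in [17].

The new feature is that there are no epochs and no common step length. Every entry has its own memory and its own clock. The speed of this clock is determined by the current weights of the two strategies that the entry connects. These weights have a small sum, so the total work per unit of time contains no power of the dimension.

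## 3. Auxiliary facts

**Processes with jumps (see [18]).** Let a state $\xi$ move along a smooth vector field, and let it jump to $J_e(\xi)$ with intensity $r_e(\xi)$, where $e$ runs over a finite set. For a smooth function $F$ put
$$\mathcal LF=\dot F+\sum_e r_e\,(F\circ J_e-F),$$
where $\dot F$ is the derivative along the field. Let $\tau$ be a bounded stopping time up to which the state stays in a compact set. Then Dynkin's formula holds:
$$\mathbb E F(\xi_\tau)=F(\xi_0)+\mathbb E\int_0^\tau\mathcal LF(\xi_t)\,dt .$$
Likewise, the expected number of jumps up to time $\tau$ is the expected integral of the total intensity.

**The next reaction method (see [19]).** Consider a clock with intensity $\gamma e^{g(t-t_0)}$ for $t\ge t_0$. Its next ring occurs at time
$$t_0+g^{-1}\ln(1+gE/\gamma),$$
where $E$ is a standard exponential variable. This time equals $t_0+E/\gamma$ if $g=0$, and it is infinite if the argument of the logarithm is not positive. A family of such clocks is simulated exactly by keeping their ringing times in a heap. A clock is redrawn when it rings or when its parameters change.

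**A refinement of the inequality of means (see [20]).** Let $z,w>0$ and $0\le\pi\le1$, and put $v=(zw^\pi)^{1/(1+\pi)}$. Then
$$z+\pi w-(1+\pi)v\ \ge\ \pi(\sqrt z-\sqrt w)^2. \tag{1}$$
Indeed, (1) says that $(1-\pi)z+2\pi\sqrt{zw}\ge(1+\pi)v$. This is the inequality between the weighted arithmetic and geometric means.

## 4. The algorithm for a skew-symmetric system

Let $B=-B^T$ be an $N\times N$ matrix and let $b\in\mathbb R^N$. A linear program together with its dual can be written in the form
$$z\ge0,\qquad Bz+b\le0,\qquad\langle b,z\rangle\ge0. \tag{2}$$
We look for a vector $\bar z$ such that
$$\bar z\ge0,\qquad B\bar z+b\le\eta\mathbf 1,\qquad\langle b,\bar z\rangle\ge-\eta, \tag{3}$$
where $\mathbf 1$ is the vector of ones.

The matrix is accessed through a *sampler*, given by numbers $\pi_{ji}\ge0$ with $\sum_i\pi_{ji}\le1$. When called at $j$, it returns $i$ with probability $\pi_{ji}$, together with $B_{ij}$, $\pi_{ji}$ and $\pi_{ij}$. With the remaining probability it returns nothing. A call counts as one operation.

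A *pair* is an ordered pair $(j,i)$ with $B_{ij}\ne0$; in particular, $i\neq j$. We regard $j$ as the sender and $i$ as the receiver. Assume that a number $W\ge\eta$ is given such that every pair satisfies
$$|B_{ij}|\le W\pi_{ji},\qquad B_{ij}^2\le W\pi_{ji}\max\{W\pi_{ji}\pi_{ij},\ \eta\}. \tag{4}$$
A pair is called *tracked* if $B_{ij}^2\le W^2\pi_{ji}^2\pi_{ij}$. For $0<\sigma<1$ put
$$\Lambda=20+\ln\frac{NW}{\eta\sigma},\qquad \omega=e^{-2\Lambda},\qquad M=100\Lambda,$$
$$T=M/\eta,\qquad \lambda=2M^3W,\qquad K=\lceil30\lambda MT\rceil .$$

The algorithm imitates the dynamics $\dot z_i=z_i(Bz+b)_i$. The receiver $i$ does not know the weight $z_j$ and uses a remembered value $w_{ji}$ in its place.

**Step 1. Initialization:** $t=0$, and $z_j=\omega$, $u_j=0$, $Z_j=0$, $g_j=b_j$ for all $j$. For tracked pairs, $w_{ji}=\omega$. For the other pairs, $w_{ji}=0$ at all times. These default values of $w_{ji}$ are not stored.

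**Step 2. Motion:** between events,
$$\dot z_j=g_jz_j,\qquad \dot u_j=g_j,\qquad \dot Z_j=z_j .$$

**Step 3. Random event:** the pair $(j,i)$ fires with intensity
$$r_{ji}=\lambda\big(\pi_{ji}(z_j+w_{ji})+\pi_{ij}z_i\big).$$

**Step 4. Correction of the receiver:** compute $\zeta_{ji}=B_{ij}(z_j-w_{ji})/r_{ji}$ and set
$$z_i:=z_i/(1-\zeta_{ji}),\qquad u_i:=u_i-\ln(1-\zeta_{ji}).$$

**Step 5. Update of the memory:** if the pair is tracked, compute $v=(z_jw_{ji}^{\pi_{ji}})^{1/(1+\pi_{ji})}$ and set
$$g_i:=g_i+B_{ij}(v-w_{ji}),\qquad z_j:=v,\qquad w_{ji}:=v .$$
In either case, return to Step 2.

**Step 6. Stopping:** when $t$ reaches $T$, go to Step 7. If the clocks of Remark 3 ring $K$ times before that, stop without an answer.

**Step 7. Answer:** if $\max_iu_i\le M-\Lambda-1$ and $\langle b,Z\rangle\ge-M$, output $\bar z=Z/T$. Otherwise give no answer.

**Remark 3 (on Step 3).** The tracked pairs that have already fired are stored in a balanced search tree. We use three kinds of clocks.

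- Each index $k$ has a clock of intensity $2\lambda z_k$. When it rings, call the sampler at $k$. If it returns $l$ with $B_{lk}\ne0$, fire $(k,l)$ or $(l,k)$, each with probability $1/2$.
- Each stored pair $(j,i)$ has a clock of intensity $\lambda\pi_{ji}w_{ji}$, which fires this pair.
- Each index $j$ has a clock of intensity $\lambda\omega$. When it rings, call the sampler at $j$. If it returns $i$, and $(j,i)$ is a tracked pair that is not yet stored, fire this pair.

The resulting intensities are exactly $r_{ji}$. The variables $z_j,u_j,Z_j$ are brought up to date only when needed, by integrating Step 2 in closed form. An event changes the data of two indices and one pair. Hence a ring costs $O(\ln(N+K))$ operations.

**Theorem 1.** *Suppose that (4) holds with $W\ge\eta$.*

*(a) The algorithm stops after $O((N+K)\ln(N+K))=\tilde O(N+W/\eta)$ operations.*

*(b) For every $b$, the probability that it outputs a vector violating (3) is at most $\sigma$.*

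*(c) If (2) has a solution $z^*$ with $\|z^*\|_1\le1$, then it gives an answer with probability at least $4/5$.*

It was noted in [1] that checking a candidate solution may cost more than finding it. By part (b), this difficulty does not arise here. Independent runs can be repeated until one of them answers, with no multiplication by $B$.

**Corollary 1 (linear programming).** *Let $A$ satisfy the S-condition. Suppose that the program $\max\{\langle c,x\rangle: Ax\le h,\ x\ge0\}$ has primal and dual optimal solutions with $\|x^*\|_1\le R$ and $\|y^*\|_1\le R'$, where $R,R'>0$ are given. Then in*
$$\tilde O\big(m+n+D\sqrt d\,RR'/\varepsilon\big)$$
*operations one can find, with probability at least $1-\sigma$, vectors $x,y\ge0$ such that*
$$Ax\le h+\frac{\varepsilon}{R'}\mathbf 1,\qquad A^Ty\ge c-\frac{\varepsilon}{R}\mathbf 1,\qquad\langle h,y\rangle-\langle c,x\rangle\le\varepsilon .$$

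*Proof.* Take
$$B=\begin{pmatrix}0&A\\-A^T&0\end{pmatrix},\quad b=\Big(-\frac h{2R},\frac c{2R'}\Big),\quad z=\Big(\frac y{2R'},\frac x{2R}\Big),\quad\eta=\frac{\varepsilon}{4RR'} .$$
Sample each nonzero entry of a row with probability $1/d_r$, and of a column with probability $1/d_c$. Then (4) holds with $W=\max\{D\sqrt d,\eta\}$. The optimal pair gives a solution of (2) of norm at most $1$, and (3) gives the required inequalities. Repeat the algorithm $O(\ln(2/\sigma))$ times, with a correspondingly smaller error parameter. ∎

In particular, take $c=0$ and $R'=1$. If the system $Ax\le h$, $x\ge0$ has a solution of $\ell_1$-norm at most $R$, it is solved with residual $\varepsilon$ in $\tilde O(m+n+D\sqrt d\,R/\varepsilon)$ operations. For comparison, let $D=O(1)$ and $m\asymp n$, and let the solution lie in the unit cube. The $\ell_\infty$-regression methods [12], [21], which do not need sparse rows, then give $\tilde O(n/\varepsilon)$. Our bound is $\tilde O(n+R/\varepsilon)$, and one may always take $R\le n$.

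## 5. The algorithm for matrix games

Suppose that the entry $a_{ij}$ can be sampled from its row with probability $\alpha_{ij}$ and from its column with probability $\beta_{ij}$, where $\sum_j\alpha_{ij}\le1$ and $\sum_i\beta_{ij}\le1$. A sample reveals $i$, $j$, $a_{ij}$, $\alpha_{ij}$ and $\beta_{ij}$. Assume that a number $W$ is given such that
$$a_{ij}^2\le W\min\{\alpha_{ij},\beta_{ij}\}\max\{W\alpha_{ij}\beta_{ij},\ \varepsilon\}\qquad\text{for all }i,j. \tag{5}$$

**Step 1. Initialization:** put $\delta=\varepsilon/10$, $\eta=\delta/50$ and $W'=1000W+\varepsilon(m+n)$. From now on, treat the entries with $|a_{ij}|\le\delta$ as zeros.

**Step 2. Four games:** let $C$ run over $A$, $-A^T$, and the two matrices obtained from them by appending the row $2\delta\mathbf 1^T$. The appended row is sampled uniformly. In a matrix with such a row, a column returns its appended entry with probability $1/2$ and otherwise calls its old sampler.

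**Step 3. Runs:** for each $C$ and each $\nu=\delta,2\delta,4\delta,\dots$ not exceeding $W'$, run the algorithm of Section 4 with parameters $W',\eta$ on
$$B=\begin{pmatrix}0&C\\-C^T&0\end{pmatrix},\qquad b=(-\nu\mathbf 1,\ \nu\mathbf 1).$$
Make $\lceil\ln(4/\sigma)\rceil$ independent runs in each case. Give each run the error parameter $\sigma/(2J)$, where $J$ is the total number of runs.

**Step 4. Candidates:** an answer $(\bar y,\bar x)$ with $\bar x,\bar y\ne0$ gives the strategies $\bar x/\|\bar x\|_1$ and $\bar y/\|\bar y\|_1$ in the game $C$. Attach to them the guarantees
$$U=\frac{\nu+\eta}{\|\bar x\|_1},\qquad V=\frac{\nu-\eta}{\|\bar y\|_1},$$
respectively. If $C$ has an appended row, keep only the first strategy. If $C$ was obtained from $-A^T$, exchange the roles of the players and change the signs of the guarantees.

**Step 5. Answer:** for each player of the game $A$, output the candidate with the best guarantee.

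**Theorem 2.** *Under condition (5), this algorithm outputs an $\varepsilon$-equilibrium with probability at least $1-\sigma$. It uses $\tilde O(m+n+W/\varepsilon)$ operations.*

**Corollary 2.** *For $0<\varepsilon\le1$, an $\varepsilon$-equilibrium can be found with probability at least $1-\sigma$ within the following numbers of operations:*

*(a) $\tilde O\big(m+n+D\min\{\sqrt d/\varepsilon,\ 1/\varepsilon^2\}\big)$ under the S-condition;*

*(b) $\tilde O\big(m+n+\varepsilon^{-\max\{1,\,4p/(p+2)\}}\big)$ under the $\ell_p$-condition;*

*(c) $\tilde O\big(m+n+\mathrm{nnz}+\min\{\rho L/\varepsilon,\ L^2/\varepsilon^2\}\big)$ for any matrix given by the list of its nonzero entries.*

*Proof.* We check (5) on the nonzero entries.

(a) Take $\alpha_{ij}=1/d_r$ and $\beta_{ij}=1/d_c$. Both $W=D\sqrt d$ and $W=D/\varepsilon$ satisfy (5).

(b) Take $\alpha_{ij}=\beta_{ij}=|a_{ij}|^p$. Then (5) says that
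$$|a_{ij}|^{2-3p}\le W^2\qquad\text{or}\qquad |a_{ij}|^{2-p}\le W\varepsilon .$$
For $p\le2/3$ take $W=1$. For $p>2/3$ take $W=\varepsilon^{(2-3p)/(2+p)}$. The first inequality then holds when $|a_{ij}|\ge\varepsilon^{2/(2+p)}$, and the second holds otherwise.

(c) Let $r_i$ and $c_j$ be the numbers of nonzero entries in row $i$ and column $j$. Take
$$\alpha_{ij}=\frac12\Big(\frac{a_{ij}^2}{L^2}+\frac1\rho\sqrt{\frac{c_j}{r_i}}\Big),\qquad\beta_{ij}=\frac12\Big(\frac{a_{ij}^2}{L^2}+\frac1\rho\sqrt{\frac{r_i}{c_j}}\Big).$$
Summing over the nonzero entries of row $i$, we have $\sum_j\sqrt{c_j/r_i}\le(\sum_jc_j)^{1/2}\le\rho$. The same holds for columns. So these numbers define samplers, which can be prepared in nearly linear time.

By the inequality of means, both $\alpha_{ij}^2\beta_{ij}$ and $\alpha_{ij}\beta_{ij}^2$ are at least $a_{ij}^2/(2\rho^2L^2)$. Hence $W=\sqrt2\,\rho L$ satisfies (5). So does $W=2L^2/\varepsilon$. ∎

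We now show that the terms depending on $\varepsilon$ in (a) and (b) cannot be improved.

**Theorem 3.** *There are absolute constants $c>0$ and $d_0$ for which the following holds.*

*(a) Let $D\ge d\ge d_0$ and $0<\varepsilon\le c$. Suppose that a randomized algorithm finds an $\varepsilon$-equilibrium with probability at least $2/3$ for all matrices, of all sizes, that satisfy the S-condition with these parameters. Then in the worst case it reads at least*
$$cD\min\{\sqrt d/\varepsilon,\ 1/\varepsilon^2\}$$
*entries, even if it is told the positions of the nonzero entries.*

*(b) For each $0<p\le2$ there is $c_p>0$ such that, for $0<\varepsilon\le c_p$, the same task under the $\ell_p$-condition requires at least $c_p\,\varepsilon^{-\max\{1,\,4p/(p+2)\}}$ samples and entry queries in total.*

*In both cases, $m+n$ for the hard matrices is at most a constant multiple of the stated bound.*

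Let us summarize. The bound of [1] is optimal up to logarithms when $d^{-1/2}\lesssim\varepsilon\le c$. At higher accuracy the correct rate is $1/\varepsilon$. For approximately sparse matrices the rate $1/\varepsilon$ persists exactly up to $p=2/3$, after which the exponent grows to the value $2$ at $p=2$. It remains open whether the running time can be reduced for a fixed dimension once $\varepsilon$ is so small that the whole matrix has to be read.

## Appendix: Proofs of the theorems

### Proof of Theorem 1

Part (a) follows from Remark 3, since $K=O(W\Lambda^5/\eta)$.

By (4),
$$|\zeta_{ji}|\le \frac{|B_{ij}|}{\lambda\pi_{ji}}\le \frac W\lambda\le\frac12,$$
so Step 4 is well defined. By induction on the number of rings, the state stays in a fixed compact set until the algorithm stops. On this set all $z_j$ and all tracked $w_{ji}$ are positive. Hence Dynkin's formula applies.

**Invariants.** Put
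$$b_i'=b_i-\omega\sum_{j:\ (j,i)\text{ tracked}}B_{ij}.$$
By (4) we have $\sum_j|B_{ij}|=\sum_j|B_{ji}|\le W$. Therefore, as $\Lambda\ge20$,
$$(M+1)T\,\|b-b'\|_\infty\le (M+1)M\,\omega W/\eta\le(M+1)Me^{-\Lambda}\le1. \tag{6}$$
All steps preserve the identities
$$g_i=b_i'+\sum_jB_{ij}w_{ji},\qquad u_j=\ln\frac{z_j}\omega+\sum_{i:\ (j,i)\text{ tracked}}\pi_{ji}\ln\frac{w_{ji}}\omega . \tag{7}$$
The first identity and the definition of $\zeta_{ji}$ give
$$g_i+\sum_jr_{ji}\zeta_{ji}=(Bz+b')_i . \tag{8}$$

**Proof of (b).** Put
$$Y_i=\exp\big((BZ+tb')_i-u_i\big).$$
When $(j,i)$ fires, $Y_i$ is multiplied by $1-\zeta_{ji}$. By (8),
$$\mathcal LY_i=Y_i\Big((Bz+b')_i-g_i-\sum_jr_{ji}\zeta_{ji}\Big)=0 .$$
Thus $Y_i$ has mean $1$ at the moment when the algorithm stops.

Suppose that the algorithm outputs a vector violating (3). Step 7 checks the last inequality of (3) directly, so $(BZ+Tb)_i>M$ for some $i$. By (6) and the test in Step 7, we then have $Y_i>e^\Lambda$. By Markov's inequality, this has probability at most $Ne^{-\Lambda}\le\sigma$.

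**The potential.** Put
$$\Phi=\sum_jz_j+\sum_{(j,i)}\pi_{ji}w_{ji}.$$
We claim that
$$\mathcal L\Phi\le\langle b',z\rangle+\eta M^{-3}\|z\|_1^2 . \tag{9}$$

The motion contributes $\sum_iz_ig_i$. Since $|\zeta_{ji}|\le1/2$, Step 4 adds at most $z_i(\zeta_{ji}+2\zeta_{ji}^2)$ to $\Phi$. By (8) and skew symmetry, the motion and the terms linear in $\zeta_{ji}$ add up to
$$\langle z,Bz+b'\rangle=\langle b',z\rangle .$$
It remains to bound the quadratic terms.

Let $(j,i)$ be tracked, and write $w=w_{ji}$. We have
$$r_{ji}^2\ge4\lambda^2\pi_{ji}\pi_{ij}(z_j+w)z_i,\qquad (z_j-w)^2\le2(z_j+w)(\sqrt{z_j}-\sqrt w)^2 .$$
Hence
$$2z_i\zeta_{ji}^2\le\frac{B_{ij}^2}{\lambda^2\pi_{ji}\pi_{ij}}(\sqrt{z_j}-\sqrt w)^2\le\pi_{ji}(\sqrt{z_j}-\sqrt w)^2 .$$
By (1), Step 5 of the same event decreases $\Phi$ by at least this amount. So the quadratic term of a tracked pair is cancelled.

Now let $(j,i)$ be untracked. Then $w_{ji}=0$, $r_{ji}\ge\lambda\pi_{ji}z_j$, and $B_{ij}^2\le W\pi_{ji}\eta$ by (4). Hence
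$$2r_{ji}z_i\zeta_{ji}^2=\frac{2z_iz_j^2B_{ij}^2}{r_{ji}}\le\frac{2W\eta}\lambda z_iz_j=\eta M^{-3}z_iz_j .$$
Summing over the untracked pairs proves (9).

By the second identity in (7) and the concavity of the logarithm, we also have
$$u_j\le2\ln(1+\Phi/\omega)\le2\ln(4/\omega)+2\ln(1+\Phi/4)\le4\Lambda+3+\Phi/2 . \tag{10}$$

**Proof of (c).** Let $\tau$ be the first of three moments: the time $T$, the $K$-th ring, and the first time at which $\Phi\ge M$. Before $\tau$ we have $\|z\|_1<M$, so $\|Z\|_1\le MT$ at time $\tau$. Consider
$$G=\Phi-\langle b',Z\rangle+\sum_iz_i^*Y_i .$$
Initially $G\le2N\omega+1\le2$. By (9), $\mathcal LG\le\eta/M=1/T$ before $\tau$. Hence $\mathbb EG_\tau\le3$.

We next bound $G$ from below. Since $z^*$ solves (2),
$$\langle z^*,BZ\rangle=-\langle Bz^*,Z\rangle\ge\langle b,Z\rangle,\qquad\langle z^*,b\rangle\ge0 .$$
Using $Y_i\ge\ln Y_i$, and then (6) and (10), we obtain at time $\tau$
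$$G\ge\Phi+\langle b-b',Z\rangle+\tau\langle z^*,b'-b\rangle-\langle z^*,u\rangle\ge\Phi/2-4\Lambda-4 .$$
So the variable $G_\tau+4\Lambda+4$ is nonnegative and has mean at most $4\Lambda+7\le M/20$. With probability at least $9/10$ it is less than $M/2$. In that case
$$\Phi_\tau<M,\qquad-\langle b',Z_\tau\rangle\le G_\tau<M/2 .$$

Before $\tau$, the total intensity of all clocks is at most $2\lambda\Phi+\lambda N\omega\le3\lambda M$. Hence, with probability at least $9/10$, fewer than $K$ rings occur up to time $\tau$.

If both events occur, then $\tau=T$. By (10), $\max_iu_i\le54\Lambda+3\le M-\Lambda-1$. By (6), $\langle b,Z\rangle\ge-M/2-1\ge -M$. So the test in Step 7 is passed. ∎

### Proof of Theorem 2

Discarding the small entries changes the duality gap of any pair of strategies by at most $2\delta$. We keep the letter $A$ for the matrix without these entries.

**Condition (4).** Put $\mu_{ij}=\min\{\alpha_{ij},\beta_{ij}\}$. If the first term attains the maximum in (5), then $|a_{ij}|\le W\mu_{ij}$. Otherwise $a_{ij}^2\le W\mu_{ij}\varepsilon$, and $|a_{ij}|>\delta$ gives $|a_{ij}|\le10W\mu_{ij}$.

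Appending a row halves the old column probabilities. Since $W'\ge1000W$ and $\eta=\varepsilon/500$, the old entries satisfy (4) with $W'$ and $\eta$.

An appended entry in a row of length $l$ equals $2\delta$ and has sampling probabilities $1/l$ and $1/2$. It satisfies (4) because $W'\ge10\delta l$. So Theorem 1 applies to all runs, and the bound on the number of operations follows.

**Validity of the guarantees.** With probability at least $1-\sigma/2$, every answer satisfies (3), that is,
$$C\bar x\le(\nu+\eta)\mathbf 1,\qquad C^T\bar y\ge(\nu-\eta)\mathbf 1,\qquad\|\bar x\|_1\ge\|\bar y\|_1-\theta,$$
where $\theta=\eta/\nu\le1/50$. Assume that this event holds. Then in the game $C$ the first strategy of Step 4 concedes at most $U$, and the second secures at least $V$. In particular, $V\le v(C)\le U$, where $v(C)$ is the value of the game. The first guarantee remains valid when an appended row is removed.

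**A correct choice of $\nu$.** Suppose that $2\nu\le v(C)\le4\nu$, and let $x^*,y^*$ be optimal strategies in $C$. Then $z^*=(\nu/v(C))(y^*,x^*)$ solves (2), and $\|z^*\|_1\le1$. So, except with probability at most $\sigma/4$, one of the runs for this $C$ and $\nu$ gives an answer.

For this answer $\bar y\neq0$, and $V\le4\nu$ gives $\|\bar y\|_1\ge(1-\theta)/4\ge1/5$. Hence $\|\bar x\|_1\ge(1-5\theta)\|\bar y\|_1>0$. It follows that
$$\frac UV\le\frac{1+\theta}{(1-\theta)(1-5\theta)}\le1+8\theta,\qquad U-V\le8\theta\cdot4\nu=32\eta<\delta .$$

**Conclusion.** We have $|v(A)|\le10W$. If $v(A)\ge2\delta$, the list contains a correct $\nu$ for $C=A$. If $v(A)\le-2\delta$, it contains one for $C=-A^T$. In both cases the best guarantees of the two players differ by less than $\delta$.

If $|v(A)|<2\delta$, both matrices with an appended row have value $2\delta$, and $\nu=\delta$ is correct for them. They give strategies with $Ax\le3\delta\mathbf 1$ and $A^Ty\ge-3\delta\mathbf 1$, with guarantees at least this good.

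In all cases the duality gap in the original game is at most $6\delta+2\delta<\varepsilon$. The total probability of error is at most $\sigma/2+2\cdot\sigma/4=\sigma$. ∎

### Proof of Theorem 3

We make no attempt to optimize the constants. Passing to $-A^T$ if necessary, we may assume that $d_r=d$ and $d_c=D$. Put
$$\gamma=1/40000,\qquad\kappa=e^{-40000}/4,\qquad c_1=10^{-4}\kappa^2,\qquad d_0=2^{20}.$$
Let $\varepsilon\le c_1/512$, and let $q$ be the largest power of two not exceeding $\min\{d/4,(c_1/\varepsilon)^2\}$. Then $q\ge2^{18}$. Put
$$\Delta=q^{-1/2},\qquad H=\lfloor D/4\rfloor,\qquad k=\Big\lfloor\frac{\kappa\Delta}{64\varepsilon}\Big\rfloor\ge\frac{80}\kappa .$$
We show that $Q\le10^{-4}\gamma kHq$ queries do not suffice. Since $kHq$ is of order $D\sqrt q/\varepsilon$, this proves (a). By Yao's principle, it is enough to consider a deterministic algorithm on the following random matrix.

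**The matrix.** Call a vector in $\{-1,1\}^q$ *balanced* if the sum of its coordinates is at most $10\sqrt q$ in absolute value. By Chebyshev's inequality, a uniform vector is balanced with probability at least $0.99$.

A *block* consists of the following vectors.

- The $q-1$ rows of the Sylvester–Hadamard matrix other than $\mathbf 1^T$. They are balanced.
- $H$ independent random vectors. One of them, in a uniformly random position, is *special* and is uniform on $\{-1,1\}^q$. The others are uniform among the balanced vectors.

Let $G$ be the matrix whose rows are these vectors and their negatives. The payoff matrix of the block is $(3\cdot\mathbf 1\mathbf 1^T+G)/4$. It has $q\le d$ columns and at most $D$ rows, and its entries are $1/2$ and $1$.

Let $A$ be block diagonal with $k$ independent blocks. The positions of its nonzero entries are fixed, a query reveals at most one random sign, and $m+n\le2kD$.

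**Reduction to the blocks.** For $\xi\in S_q$ let
$$F_l(\xi)=\max_f|\langle f,\xi\rangle|,$$
where $f$ runs over the vectors of block $l$. Write the output of the algorithm as $x=(t_1\xi^1,\dots,t_k\xi^k)$, with $\xi^l\in S_q$ and $\sum_l t_l=1$. If $t_l=0$, take $\xi^l$ uniform. Put
$$v_l=\frac{3+\min F_l}4,\qquad U_l=\frac{3+F_l(\xi^l)}4,\qquad v=\Big(\sum_l\frac1{v_l}\Big)^{-1}.$$
Then $3/4\le v_l\le U_l\le1$ and $v\ge3/(4k)$. Mixing optimal strategies of the blocks with weights $v/v_l$ shows that $v(A)\le v$.

If the algorithm succeeds, then $t_lU_l\le v+\varepsilon$ for all $l$. Thus $\sum_l1/U_l\ge1/(v+\varepsilon)$, and
$$\sum_l(U_l-v_l)\le\sum_l\Big(\frac1{v_l}-\frac1{U_l}\Big)\le\frac{\varepsilon}{v^2}\le2k^2\varepsilon\le\frac{\kappa k\Delta}{32}.$$
Call block $l$ *lost* if $F_l(\xi^l)\ge\min F_l+\Delta$. A lost block contributes at least $\Delta/4$ to the left side. So a successful algorithm loses at most $\kappa k/8$ blocks.

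**Most special vectors are hardly read.** Call a block *open* if at most $\gamma q$ coordinates of its special vector have been read, and their sum is at most $10\sqrt q$ in absolute value. We bound the expected number of blocks that are not open.

First, at most $0.01k$ blocks receive more than $0.01\gamma Hq$ queries.

Second, fix a block. Consider the event that it receives at most $0.01\gamma Hq$ queries, but more than $\gamma q$ coordinates of its special vector are read. Replace this special vector by a uniform balanced one. This changes the distribution by at most $0.01$ in total variation, and it makes the special position independent of the matrix. Under the new distribution the event has probability at most $0.01$, because at most $0.01H$ of the random vectors can be read that often. Under the original distribution its probability is therefore at most $0.02$.

Third, the sum of the coordinates read from a special vector is a martingale with at most $q$ increments equal to $\pm1$. It exceeds $10\sqrt q$ in absolute value with probability at most $0.01$.

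So the expected number of blocks that are not open is at most $0.04k$. With probability at least $0.9$, at least $k/2$ blocks are open.

**An open block is lost with probability at least $\kappa$.** Condition on the special positions, on all other vectors, and on the answers to all queries. This determines the output and the set of open blocks. The unread coordinates of the special vectors remain independent and uniform.

Fix an open block and drop the index $l$. Let $h$ be its special vector, let $\bar h$ be the mean of the coordinates of $h$, and let $I$ be the set of coordinates that were read.

*Case 1: $\|\xi\|_2>20\Delta$.* By the orthogonality of the Hadamard matrix,
$$F(\xi)^2\ge(q\|\xi\|_2^2-1)/q,$$
so $F(\xi)>19\Delta$. With probability at least $3/4$, the sum of the unread coordinates is at most $2\sqrt q$ in absolute value. Then $|\bar h|\le12\Delta$, so $F(\mathbf 1/q)\le12\Delta$ and the block is lost.

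*Case 2: $\|\xi\|_2\le20\Delta$.* Here
$$\sum_{j\in I}\xi_j\le\sqrt{\gamma q}\cdot20\Delta=0.1 .$$
Replacing $h$ by $-h$ does not change $F$, so we may assume that $\sum_{j\in I}h_j\xi_j\ge0$.

Consider the auxiliary measure $\mathbb P'$ under which the unread coordinates are independent signs with mean $200\Delta$. By Chebyshev's inequality, each of the two events
$$\langle h,\xi\rangle\ge140\Delta,\qquad 0\le\bar h\le212\Delta$$
has $\mathbb P'$-probability at least $3/4$. Let $\mathcal E$ be their intersection.

On $\mathcal E$ we have $\bar h\le1/2$, and the vector
$$\xi'=\frac1q\Big(\mathbf 1-\frac{\bar h}2(h-\bar h\mathbf 1)\Big)$$
belongs to $S_q$. For the special vector,
$$0\le\langle h,\xi'\rangle=\frac{\bar h}2(1+\bar h^2)\le133\Delta .$$
Since $\|h-\bar h\mathbf 1\|_1\le q$, every balanced vector $f$ satisfies
$$|\langle f,\xi'\rangle|\le10\Delta+\bar h/2\le116\Delta .$$
Hence $F(\xi')\le133\Delta$ while $F(\xi)\ge140\Delta$, and the block is lost.

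The density of $\mathbb P'$ with respect to the true conditional measure $\mathbb P$ has second moment at most $(1+40000/q)^q\le e^{40000}$. By the Cauchy–Schwarz inequality,
$$\mathbb P(\mathcal E)\ge e^{-40000}\,\mathbb P'(\mathcal E)^2\ge\kappa .$$

**End of the proof of (a).** Under our conditioning, different blocks are lost independently. Suppose that at least $k/2$ blocks are open. Then the number of lost blocks has mean at least $\kappa k/2\ge40$, and its variance does not exceed its mean. By Chebyshev's inequality, this number is at least $\kappa k/4$ with probability at least $0.9$. Thus the algorithm fails with probability at least $0.81$.

**Proof of (b).** Take the matrices of part (a) with $D=d$ and multiply them by $d^{-1/p}$. All their lines then have $\ell_p$-norm at most $1$.

A sample from a line can be simulated with one query to the unscaled matrix. Choose each nonzero position of the line with probability $1/d$, read the entry $a_{ij}$, and accept it with probability $|a_{ij}|^p$. An $\varepsilon$-equilibrium of the scaled game is an $\varepsilon'$-equilibrium of the unscaled game, where $\varepsilon'=\varepsilon d^{1/p}$.

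For $p\le2/3$ take $d=d_0$. For sufficiently small $\varepsilon$, part (a) gives a lower bound of order $1/\varepsilon$.

For $p>2/3$ take $d=\lfloor\varepsilon^{-2p/(p+2)}\rfloor$. Then $\varepsilon'\le d^{-1/2}$, and $\varepsilon'$ is of this order. For sufficiently small $\varepsilon$, part (a) gives the lower bound $cd^2$, which is of order $\varepsilon^{-4p/(p+2)}$. ∎
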